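\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{On the Patience Needed for Perfect Coalitional Equilibrium in Characteristic Function Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a repeated characteristic function game in which agreements involve at most $k\ge2$ players has a Perfect Coalitional Equilibrium whenever the discount factor is at least $1-k^{-c}$, where $c$ is a (large) absolute constant. This threshold depends neither on the payoffs nor on the number of players. No balancedness, transfers, free disposal, or randomization is required. When there are finitely many agreements, the associated strategic form game has a nondiscriminating Conservative Stable Standard of Behavior above the same threshold. If utility is transferable among all players, a discount factor of $1-1/k$ suffices, and this is exact when $k=2$ or $k-1$ is a prime power.
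\end{abstract}

\section{Overview}

\citet{greenberg} proposed the \emph{Conservative Stable Standard of Behavior} (CSSB) as a solution for repeated games in which coalitions may deviate. \citet{aliliu-main} proposed \emph{Perfect Coalitional Equilibrium} (PCE), a plan that no coalition wishes to block after any history. In a companion note, they connect the two.

\begin{theorem}[{\citealp[Theorem 2]{aliliu-note}}]\label{thm:AL}
In a repeated strategic form game that has a PCE, the set of PCE paths is the unique maximal nondiscriminating CSSB.
\end{theorem}

The proviso that a PCE exists is left implicit in their statement, but it is needed. They show that every nondiscriminating CSSB consists of PCE paths, and the empty standard is never externally stable. So either both solutions exist or neither does. When do they exist?

The question matters most in the applications that motivate PCE, such as roommate problems and matching with complementarities or peer effects. There the core can be empty, and repetition is supposed to restore stability. \citet{aliliu-main} give two sufficient conditions. One is that the core is nonempty. The other, from their folk theorem, is that some feasible payoff vector strictly exceeds all coalitional minmax values and the discount factor $\delta$ exceeds a threshold that depends on the game. \citet{lwz} prove existence in job matching with wages and short-lived workers, again for a given market and sufficiently patient firms. \citet{liu} studies large repeated markets without transfers, under assumptions that guarantee a static stable matching.

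These results leave open whether any \emph{given} degree of patience is enough. The threshold might tend to one as the market grows, or as preferences become more intense or more closely aligned. For general strategic form games it does tend to one, even with two players.\footnote{Fix $\delta<1$. Take the prisoner's dilemma in which mutual cooperation pays $(1,1)$, mutual defection pays $(0,0)$, and a lone defector gets $G>1/(1-\delta)$ while her opponent gets $-G$. PCE continuation payoffs are nonnegative and sum to at most $2$, so mutual cooperation is never prescribed. Hence they are all zero, and the pair blocks by cooperating.} Our main result is that in characteristic function games, only the size of an agreement matters. Say that such a game has \emph{rank at most $k$} if no single agreement involves more than $k$ players. Blocking coalitions may be of any size. As in \citet{aliliu-main}, a block is public and lasts one period.

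\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, for every $k\ge2$, every repeated characteristic function game of rank at most $k$ has a PCE at every $\delta\in[1-k^{-c},1)$.
\end{theorem}

Thus a single discount factor below one serves all roommate problems, whatever their size and cardinal utilities. The same is true of all many-to-one markets in which a firm hires at most $k-1$ workers, with arbitrary complementarities and peer effects. Payoff sets need only be compact, and plans are deterministic. Combining Theorems~\ref{thm:AL} and~\ref{thm:main} gives existence for Greenberg's solution.

\begin{corollary}\label{cor}
Consider a characteristic function game of rank at most $k$ with finitely many agreements, and the strategic form game in which each player names the agreement she wishes to join. For every $\delta\in[1-k^{-c},1)$, its coalitional repeated game situation has a nondiscriminating CSSB.
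\end{corollary}

The exponent $c$ that our proof delivers is large, and we do not determine the best threshold without transfers. With transfers we obtain a sharp bound.

\begin{theorem}\label{thm:TU}
Let $k\ge2$.
\begin{enumerate}[(a)]
\item Every repeated game of rank at most $k$ in which utility is transferable among all players has, at every $\delta\in[1-1/k,1)$, a PCE that is efficient after every history.
\item If $k=2$ or $k-1$ is a prime power, some such game has no PCE at any $\delta<1-1/k$. This remains true when transfers are confined to the members of an agreement.
\end{enumerate}
\end{theorem}

By part (b), the threshold in Theorem~\ref{thm:main} must depend on $k$, and $c$ cannot be less than one.

\medskip
Two obstacles stand in the way of Theorem~\ref{thm:main}. A player with many willing partners cannot be punished severely, because not all of them can be rewarded for refusing her. And players whose interests nearly coincide cannot be punished separately. Either circumstance raises some players' guaranteed payoffs. That rules out some agreements, which can create new instances of both circumstances. We identify conditions that survive this process however long it runs, and take a smallest set of agreements that satisfies them. In that set, every threatening block by a closely aligned group can be deterred by rewarding someone outside the group.

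Several ingredients are borrowed. Deterring a coalition through one scapegoat is the device of \citet{aliliu-main,aliliu-note}, who build on the penal codes of \citet{abreu} and the player-specific punishments of \citet{ads}. Rounding a solution of the lemma of \citet{scarf} is the method by which \citet{nv} and \citet{csaji} obtain stable matchings for slightly altered capacities. Here capacities are respected in every period. Our deletion of agreements resembles the first phase of the algorithm of \citet{irving}.

Sections~\ref{sec:game} and~\ref{sec:situation} describe the repeated game and derive Corollary~\ref{cor} from Theorem~\ref{thm:main}. Sections~\ref{sec:main} and~\ref{sec:TU} prove Theorems~\ref{thm:main} and~\ref{thm:TU}. Section~\ref{sec:supp} proves the intermediate results.

\section{Repeated Characteristic Function Game}\label{sec:game}

The set of players $N$ is finite. An \emph{agreement} $e$ consists of a nonempty set of members and a payoff $y_i(e)$ for each member $i$. In expressions such as $i\in e$ and $e\cap f$, an agreement stands for its set of members. A \emph{characteristic function game} is a set $\E$ of agreements such that every player has a one-member agreement and, for each coalition $C$, the payoff vectors of the agreements with member set $C$ form a compact (possibly empty) subset of $\mathbb R^C$. It has rank at most $k$ if $|e|\le k$ for all $e\in\E$. An \emph{alternative} $a$ is a set of agreements that partitions $N$, and $u_i(a)$ is $i$'s payoff in her agreement. The set $A$ of alternatives is compact. This is the setting of Example 3 in \citet{aliliu-main}.

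A coalition $C$ that blocks $a$ chooses an alternative from a set $E_C(a)$. Say that $a'$ \emph{delivers} $e$ if $u_i(a')=y_i(e)$ for all $i\in e$. We maintain two assumptions, which say that a coalition blocks by forming agreements of its own.
\begin{enumerate}[(E1)]
\item Every $a'\in E_C(a)$ other than $a$ delivers some agreement $e\subseteq C$.
\item Every agreement with member set $C$ is delivered by some $a'\in E_C(a)$.
\end{enumerate}
The existence results use only (E1), and Theorem~\ref{thm:TU}(b) uses only (E2).

In the \emph{transferable utility} version, each coalition $C$ with $|C|\le k$ has a worth $v(C)\ge0$, with $v(\{i\})=0$. Its agreements are the nonnegative divisions of $v(C)$. Let $V$ be the greatest total worth of a family of disjoint such coalitions. The alternatives are the vectors $a\in\mathbb R^N_+$ with $\sum_i a_i\le V$, payoffs are $u_i(a)=a_i$, and (E1) and (E2) apply as before.

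A history records the past alternatives and blocking coalitions. A \emph{plan} prescribes an alternative after each history, and so prescribes a continuation path after each history. A path $x\in A^\infty$ is worth $U_i(x)=(1-\delta)\sum_{\tau\ge1}\delta^{\tau-1}u_i(x_\tau)$. A plan is a \emph{PCE} if there is no history, with continuation path $x$, at which some coalition $C$ has an $a'\in E_C(x_1)$ such that
\[
(1-\delta)u_i(a')+\delta U_i(x')>U_i(x)\quad\text{for all }i\in C,
\]
where $x'$ is the path prescribed after this block.

\begin{definition}
Let $\{x[i]\}_{i\in N}$ be paths and put $p_i=U_i(x[i])$. They form a \emph{penal code} if every tail $x$ of each of them (including the whole path) satisfies $U_i(x)\ge p_i$ for all $i\in N$, and
\begin{equation}\label{eq:deter}
\text{every }e\in\E\text{ has a member }i\text{ with }U_i(x)\ge(1-\delta)y_i(e)+\delta p_i .
\end{equation}
\end{definition}

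A penal code yields a PCE. Begin with any of its paths. If a single coalition $C$ blocks and changes the alternative, take an agreement $e\subseteq C$ from (E1) and a member $i$ from \eqref{eq:deter}, and start $x[i]$ in the next period. In every other event, continue along the current path. Then every blocking coalition has a member who does not gain. Note also that positive affine transformations of individual payoffs preserve penal codes.

\section{Coalitional Repeated Game Situation}\label{sec:situation}

In a repeated strategic form game, a nondiscriminating standard of behavior is a set $\Sigma$ of paths. A path $x$ is \emph{conservatively dominated} if $\Sigma\neq\varnothing$ and some coalition has a one-period deviation from $x$ that strictly benefits all its members, whichever path of $\Sigma$ follows. The standard is a CSSB if it consists exactly of the undominated paths.

Let $\E$ be finite. In the \emph{announcement game}, which follows \citet{hk}, each player names an agreement that contains her. An agreement forms if all its members name it. A player whose agreement does not form receives the payoff of a fixed one-member agreement. Identify each alternative with the profile in which everyone names her agreement in it.

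To obtain Corollary~\ref{cor}, consider a deviation by $C$ from such a profile in which some player $i$ changes her announcement. If her new agreement forms, all its members have changed their announcements, so it lies in $C$. If it does not form, she receives the payoff of a one-member agreement. In both cases the new profile delivers an agreement inside $C$, as in (E1). Hence the penal code that we construct for Theorem~\ref{thm:main} also yields a PCE of the repeated announcement game, and Theorem~\ref{thm:AL} applies.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\subsection{Intermediate Results}

We use four propositions, which are proved in Section~\ref{sec:supp}. The set $\E$ is finite in all of them. Put
\[
d=3k,\qquad L=5kd,\qquad \Delta=L+5k+2 .
\]
The \emph{degree} of a set $D$ of agreements is the largest number of them that contain a common player. We say that $D$ \emph{answers $e$ at $j$} if $j\in e$ and some $f\in D$ containing $j$ has $y_j(f)\ge y_j(e)$. We say that $D$ \emph{bypasses} a set of players $B$ if every player outside $B$ belongs to an agreement in $D$ that is disjoint from $B$.

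\begin{definition}
A \emph{reduction} is a set $R\subseteq\E$ together with a partition $\B$ of $N$ into \emph{units}, such that:
\begin{enumerate}[(R1)]
\item Every agreement in $R$ is a union of units.
\item Every $e\in\E\setminus R$ has a member $i$ with $y_i(e)\le y_i(f)$ for all $f\in R$ containing $i$.
\item Every unit $B$ has a list of $L$ agreements in $R$ that contain $B$, called its \emph{reserves}. Each player belongs to at most $d$ reserves of units other than her own. Lists may contain repetitions, and reserves are counted with repetition.
\item For every unit $B$, and every $D\subseteq R$ of degree at most $\Delta$ that bypasses $B$, some $e\in R$ containing $B$ is answered by $D$ at no player outside $B$.
\end{enumerate}
A reduction is \emph{minimal} if no reduction has fewer agreements.
\end{definition}

Taking $R=\E$ with one-player units gives a reduction, since one-member agreements serve in both (R3) and (R4). So a minimal reduction exists. We write $A_R$ for the set of alternatives that use only agreements in $R$.

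The first result says that thinly spread agreements can be scheduled in a number of periods that does not depend on $|N|$.

\begin{proposition}\label{prop:complete}
Let $(R,\B)$ be a reduction, and put $T(m)=2k^2dLm$ for $m\ge1$.
\begin{enumerate}[(a)]
\item If $S$ is a union of units and $|S|\le2k$, then $N\setminus S$ can be partitioned into reserves.
\item Every $D\subseteq R$ of degree at most $m$ can be split into $T(m)$ classes, possibly empty, with the following property. For each class $M$ and each $e\in R$, both $M$ and $\{e\}\cup\{f\in M:f\cap e=\varnothing\}$ can be completed to alternatives by adding reserves.
\item Some subset of $R$ of degree at most $3k$ answers every $e\in R$ at one of its members.
\end{enumerate}
\end{proposition}

Next we define closely aligned interests. Suppose that numbers $\eta>0$ and $H>3\eta$ are given, and that each player $i$ in a set $Q$ has a strictly increasing affine function $t_i$, her \emph{scale}. We write $t_i(e)$, $t_i(a)$, and $t_i(\xi)$ for its value at her payoff from an agreement, an alternative, and a lottery. Let $[t]=\min\{\max\{t,0\},H\}$. The set $Q$ is \emph{aligned on} $A'\subseteq A$ if
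\[
\bigl|[t_i(a)]-[t_j(a)]\bigr|\le\eta\quad\text{for all }i,j\in Q\text{ and }a\in A'.
\]

\begin{proposition}\label{prop:aligned}
Let $(R,\B)$ be a minimal reduction. Let $Q\ne\varnothing$ be aligned on $A_R$, with each $t_i$ nonpositive at $i$'s lowest payoff in $R$. Then there is $D_Q\subseteq R$ of degree at most $\Delta$ such that every $e\in R$ meeting $Q$ either has a member $i\in Q$ with $t_i(e)\le3\eta$, or is answered by $D_Q$ at a player outside $Q$.
\end{proposition}

The third result sorts players into aligned groups and gives each group a punishment of its own. Lotteries are only a bookkeeping device. A lottery is \emph{$\gamma$-thick} if every alternative in its support has probability at least $\gamma$.

\begin{proposition}\label{prop:cells}
Let $T\ge2$ and $m\ge1$, and put
\[
\eta=\frac1{32T},\qquad H=2T+1,\qquad \beta=\frac{\eta^2}{48m^4H}.
\]
Let $P\subseteq N$, and let all payoffs be nonnegative on $A'\subseteq A$. Let $\pi$ and $\{\pi^s\}_{s\in P}$ be $(1/T)$-thick lotteries on $A'$. Suppose that, for each $s\in P$, we have $u_s(\pi)=1$ and $u_s(\pi^s)=0$, and at most $m$ players $i\in P$ have $u_i(\pi^s)<1/T$.

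Then there are scales $t_i(y)=(y-b_i)/(1-b_i)$ with $b_i\in[0,1/2]$, a partition of $P$ into \emph{cells}, and a lottery $\xi^Q$ on $A'$ for each cell $Q$, such that:
\begin{enumerate}[(a)]
\item each cell has at most $m$ players and is aligned on $A'$;
\item each $\xi^Q$ is $\beta$-thick, and its support contains that of $\pi$;
\item if $i\in Q$, then $t_i(\xi^Q)\ge7\eta$ and $u_i(\xi^Q)\le1/2$;
\item if $i\in Q$ and $Q'\ne Q$, then $u_i(\xi^{Q'})\ge u_i(\xi^Q)+\beta$.
\end{enumerate}
\end{proposition}

The last result replaces lotteries by deterministic cycles.

\begin{proposition}\label{prop:cycles}
Let $\gamma\in(0,1]$, and let $\X$ be a finite nonempty set of $\gamma$-thick lotteries over alternatives with nonnegative payoffs. Put $\mu_i=\min_{\xi\in\X}u_i(\xi)$. Suppose that for every $\xi\in\X$, every $e\in\E$ has a member $i$ for whom either
\begin{enumerate}[(i)]
\item $(1+\gamma)y_i(e)\le\mu_i$, or
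\item $(1+\gamma)\mu_i\le u_i(\xi)$, and some alternative in the support of $\xi$ gives $i$ at least $y_i(e)$.
\end{enumerate}
Then there is a penal code at every $\delta\in[1-\gamma^3/300,1)$.
\end{proposition}

\subsection{Using the Intermediate Results to Prove Theorem~\ref{thm:main}}

Suppose first that $\E$ is finite, and fix a minimal reduction $(R,\B)$. Translate payoffs so that each player's lowest payoff in $R$ is zero. Payoffs are then nonnegative on $A_R$. We construct a set $\X$ to which Proposition~\ref{prop:cycles} applies.

\medskip\noindent\emph{Step 1: a base lottery.}
Let $D$ consist of all reserves and the set in Proposition~\ref{prop:complete}(c). Its degree is at most $m_0=L+6k$. Split $D$ into $T=T(m_0)$ classes, complete each by reserves, and let $\pi$ put weight $1/T$ on each completion. The agreements used by $\pi$ are exactly those of $D$. So if $z_i$ is $i$'s highest payoff in $D$, then $z_i/T\le u_i(\pi)\le z_i$. Let $P=\{i:z_i>0\}$. Rescale the payoffs of each $i\in P$ so that $u_i(\pi)=1$, and hence $1\le z_i\le T$.

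\medskip\noindent\emph{Step 2: punishments.}
For $s\in P$, choose $e_s\in R$ containing $s$ with $y_s(e_s)=0$. For each class $M$, complete $\{e_s\}\cup\{f\in M:f\cap e_s=\varnothing\}$ by reserves. Let $\pi^s$ put weight $1/T$ on each completion, so that $u_s(\pi^s)=0$. At most $m=k^2m_0$ players belong to agreements in $D$ that meet $e_s$. Every other $i\in P$ has $u_i(\pi^s)\ge z_i/T\ge1/T$. Proposition~\ref{prop:cells}, with $A'=A_R$, now supplies $\eta$, $H$, $\beta$, the scales, the cells, and the lotteries $\xi^Q$.

\medskip\noindent\emph{Step 3: rewards for outsiders.}
Fix a cell $Q$. Since $t_i(0)\le0$, Proposition~\ref{prop:aligned} supplies a set $D_Q$. Some of its agreements may pay members of $Q$ so much as to undo their punishment, so we modify it.

Call $e\in R$ \emph{moderate} if $t_i(e)\le H$ for all $i\in e\cap Q$. If $D$ answers $e\in R$ at some $i\in Q$, then $e$ is moderate. Indeed, $t_i(e)\le2z_i\le2T$, and $e$ belongs to an alternative in $A_R$ by Proposition~\ref{prop:complete}(a). Alignment then gives $[t_j(e)]\le2T+\eta<H$ for all $j\in e\cap Q$. In particular every reserve is moderate, so every player belongs to a moderate agreement.

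Form $D'_Q$ from $D_Q$ by removing the agreements that meet $Q$ and adding, for each member of a removed agreement, one moderate agreement that is best for her. At most $m\Delta k$ agreements are added, so $D'_Q$ has degree at most $m_1=\Delta(1+mk)$. All its agreements are moderate. Moreover, whenever $D_Q$ answers a moderate agreement at $j$, so does $D'_Q$.

Split $D'_Q$ into $T'=T(m_1)$ classes, complete each by reserves, and let $\psi^Q$ put weight $1/T'$ on each completion. Only moderate agreements are used, so $0\le u_i(\psi^Q)\le H$ for $i\in Q$. Define
\[
\alpha=\frac{\beta}{4H},\qquad \gamma=\frac{\alpha}{T'},\qquad \zeta^Q=(1-\alpha)\xi^Q+\alpha\psi^Q .
\]
Let $\X$ consist of $\pi$ and all the $\zeta^Q$. Every lottery in $\X$ is $\gamma$-thick and uses every agreement in $D$. In addition, $\zeta^Q$ uses every agreement in $D'_Q$.

\medskip\noindent\emph{Step 4: incentives.}
Let $i\in Q$. Then $|u_i(\zeta^Q)-u_i(\xi^Q)|\le\alpha H=\beta/4$. For $Q'\ne Q$,
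\[
u_i(\zeta^{Q'})\ge(1-\alpha)\bigl(u_i(\xi^Q)+\beta\bigr)\ge u_i(\xi^Q)+\tfrac34\beta\ge u_i(\zeta^Q)+\tfrac12\beta .
\]
Also $u_i(\pi)=1\ge u_i(\zeta^Q)+\beta/2$. Therefore $\mu_i=u_i(\zeta^Q)\le1$ and $t_i(\mu_i)\ge7\eta-\beta/2\ge6\eta$. A player $i\notin P$ has $\mu_i=u_i(\pi)=0$. Since $\gamma\le\beta/2$, we conclude that for all $i\in N$ and $\xi\in\X$,
\begin{equation}\label{eq:margin}
(1+\gamma)\mu_i\le u_i(\xi)\quad\text{unless }\xi=\zeta^Q\text{ for a cell }Q\text{ containing }i.
\end{equation}

Now fix $\xi\in\X$ and $e\in\E$. If $e\notin R$, then (R2) gives a member with $y_i(e)\le0$, who satisfies (i). If $e\in R$, then $D$ answers $e$ at some $i$. By \eqref{eq:margin}, she satisfies (ii) unless $\xi=\zeta^Q$ with $i\in Q$. In that remaining case $e$ meets $Q$ and is moderate, and Proposition~\ref{prop:aligned} leaves two possibilities.
\begin{itemize}
\item Some $j\in e\cap Q$ has $t_j(e)\le3\eta$. Then $y_j(e)\le\mu_j-3\eta/2$. As $y_j(e)\le1$ and $\gamma\le\eta$, player $j$ satisfies (i).
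\item The set $D_Q$ answers $e$ at some $j\notin Q$. Then so does $D'_Q$, and $j$ satisfies (ii) by \eqref{eq:margin}.
\end{itemize}

By Proposition~\ref{prop:cycles}, there is a penal code whenever $\delta\ge1-\gamma^3/300$. Each of $T$, $m$, $H$, $1/\beta$, $T'$, and hence $1/\gamma$, is a fixed polynomial in $k$. So there is an absolute constant $c$ with $k^{-c}\le\gamma^3/300$ for all $k\ge2$.

\medskip\noindent\emph{Step 5: infinitely many agreements.}
For general $\E$, fix $\delta\in[1-k^{-c},1)$. Choose finite subsets $\E_1\subseteq\E_2\subseteq\cdots$ with dense union, where $\E_1$ contains a one-member agreement of each player. Each $\E_n$ has a penal code. Since $A^\infty$ is compact, a subsequence of these codes converges. For a fixed tail and a fixed agreement, \eqref{eq:deter} is a finite disjunction of weak inequalities between continuous functions. It therefore holds in the limit for every $e\in\bigcup_n\E_n$, and then by density for every $e\in\E$. The inequalities $U_i(x)\ge p_i$ also pass to the limit. So the limit is a penal code, and a PCE exists. \qed

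\section{Proof of Theorem~\ref{thm:TU}}\label{sec:TU}

For $w\in\mathbb R^N$, write $w(C)=\sum_{i\in C}w_i$.

\medskip\noindent\emph{Part (a).}
For $w\ge0$, let $\nu(w)$ be the maximum of $\sum_{C\in M}(v(C)-w(C))$ over families $M$ of disjoint coalitions of size at most $k$, the empty family included. The set $\{w\ge0:w(N)+\nu(w)=V\}$ is compact and contains $0$. Choose $w$ in this set to maximize $w(N)$, and put $\hat v(C)=v(C)-w(C)$.

Each player $i$ is left out of some family $M_i$ that attains $\nu(w)$. Otherwise a small increase in $w_i$ would lower $\nu(w)$ by the same amount, contradicting the choice of $w$. Every $C\in M_i$ has $\hat v(C)\ge0$. Define the alternative $a^i$ by $a^i_j=w_j+\hat v(C)/|C|$ if $j\in C\in M_i$, and $a^i_j=w_j$ otherwise. Then $a^i(N)=V$, $a^i\ge w$, and $a^i_i=w_i$.

Let $|C'|\le k$. Inserting $C'$ into $M_i$ and removing the coalitions that it meets cannot improve $M_i$. Hence
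\[
\hat v(C')\le\sum_{C\in M_i:\,C\cap C'\ne\varnothing}\hat v(C)\le k\bigl(a^i(C')-w(C')\bigr).
\]
The right side is nonnegative and $(1-\delta)k\le1$, so $a^i(C')\ge(1-\delta)v(C')+\delta w(C')$. Thus every division of $v(C')$ has a member who satisfies \eqref{eq:deter} with $p=w$. The constant paths $x[i]=(a^i,a^i,\ldots)$ form a penal code, and all of them are efficient.

\medskip\noindent\emph{Part (b).}
Let the players be the $n=k^2-k+1$ points of a projective plane with $k$ points on each line, or of a triangle if $k=2$.\footnote{\citet{cos} use these games to bound the subsidy needed to make the static core nonempty.} Lines have worth $1$, and other coalitions of size at most $k$ have worth $0$. Any two lines meet. So, with or without transfers across agreements, stage payoffs are nonnegative and sum to at most $1$.

Suppose that a PCE exists. Let $w_i$ be the infimum of $i$'s continuation payoffs over all histories, and let $W=w(N)\in[0,1]$. For a continuation payoff vector $U$, put $z=(U-\delta w)/(1-\delta)\ge0$. Every line $C$ has $z(C)\ge1$, since otherwise it could profitably block with a division that gives each member $j$ more than $z_j$. Summing over the $k$ lines through a player $i$ gives $z(N)+(k-1)z_i\ge k$. Choose $i$ with $w_i\le W/n$, and let $U_i$ approach $w_i$, so that $z_i$ does too. Since $U(N)\le1$,
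\[
\frac{1-\delta W}{1-\delta}+\frac{(k-1)W}{n}\ge k .
\]
The left side is affine in $W$ and is less than $k$ at $W=1$. It must therefore be at least $k$ at $W=0$, which means $\delta\ge1-1/k$. \qed

\section{Proof of Intermediate Results}\label{sec:supp}

\subsection{Proof of Proposition~\ref{prop:complete}}

We use two known results.

\begin{lemma}\label{lem:scarf}
Consider finitely many rows and columns, with each column incident to at least one and at most $k$ rows. Each row $r$ has a capacity $q_r>0$ and a weak order on its incident columns. Then there is a multiset of \emph{chosen} columns such that:
\begin{enumerate}[(a)]
\item each row $r$ is incident to at most $q_r+k$ chosen columns;
\item each column is \emph{dominated} at some incident row $r$, meaning that $r$ is incident to at least $q_r-k$ chosen columns and ranks all of them at least as high as this column.
\end{enumerate}
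\end{lemma}

\begin{proof}
Break ties arbitrarily. The lemma of \citet{scarf}, in the form stated by \citet[Lemma 2.7]{csaji}, gives nonnegative column weights with two properties. The total weight at each row $r$ is at most $q_r$. And each column has an incident row $r$ of total weight exactly $q_r$ that ranks every incident column of positive weight at least as high as this column. By the theorem of \citet{bf}, the noninteger weights can be rounded up or down so that each row total changes by at most $k$. Use the rounded weights as multiplicities.
\end{proof}

\begin{lemma}[\citealp{haxell}]\label{lem:haxell}
Suppose that the vertices of a graph of maximum degree at most $h\ge1$ are partitioned into sets of size at least $2h$. Then one can select a vertex from each set so that no two selected vertices are adjacent.
\end{lemma}

Part (c) of the proposition follows from Lemma~\ref{lem:scarf}. The rows are the players, each with capacity $2k$ and her own preferences, and the columns are the agreements in $R$.

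For the other parts, call the members of a reserve of $B$ who lie outside $B$ its \emph{guests}. A union of units $S$ is \emph{sparse} if, for each unit $B$, at most $2k$ players of $S$ are guests of reserves of $B$.

\begin{lemma}\label{lem:sparse}
If $S$ is sparse, then $N\setminus S$ can be partitioned into reserves.
\end{lemma}

\begin{proof}
We first order the units so that each has at most $d$ reserves that meet earlier units. By (R1) and (R3), a unit meets at most $d$ reserves of other units. By averaging, any nonempty collection of units therefore contains one that has at most $d$ reserves meeting the rest of the collection. Put that unit last and repeat.

For each unit $B$ outside $S$, discard the reserves that meet $S$ or an earlier unit. At least $L-2kd-d\ge2kd$ entries of its list remain. Join two remaining entries of different lists if they have a guest in common. This graph has maximum degree at most $kd$. Lemma~\ref{lem:haxell} gives one remaining reserve $\varphi_B$ for each such $B$, with no guest in common between any two.

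Go through the units outside $S$ in order, and accept $\varphi_B$ if $B$ is not yet covered. The accepted reserves cover $N\setminus S$ and avoid $S$. They are also disjoint. Indeed, let $\varphi_B$ be accepted before $\varphi_{B'}$. Then $\varphi_B$ misses $B'$ because $B'$ was uncovered, $\varphi_{B'}$ misses the earlier unit $B$, and the two share no guest.
\end{proof}

Part (a) is immediate. For part (b), say that two agreements in $D$ \emph{conflict} if they intersect, or if there is a unit $B$ such that each contains a guest of some reserve of $B$. A given agreement intersects fewer than $km$ others. It contains guests of at most $kd$ units, and the guests of one unit belong to at most $kLm$ agreements in $D$. So it conflicts with fewer than $km+k^2dLm\le T(m)$ others, and greedy coloring splits $D$ into $T(m)$ classes without conflicts.

The agreements in a class $M$ are disjoint, and together they contain at most $k$ guests of any one unit. The agreements in $\{e\}\cup\{f\in M:f\cap e=\varnothing\}$ are also disjoint, and contain at most $2k$ such guests. Both unions are sparse, so Lemma~\ref{lem:sparse} applies. \qed

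\subsection{Proof of Proposition~\ref{prop:aligned}}

The next lemma shows that agreements can be deleted with no deterioration in the constants $d$, $L$, and $\Delta$. This is what keeps the number of players out of the bound. The idea is that (R4) allows the reserves to be rebuilt from scratch.

\begin{lemma}\label{lem:shrink}
Let $(R,\B)$ be a reduction, let $B^*$ be a nonempty union of units with $|B^*|\le k$, and let $R'\subseteq R$. Suppose that:
\begin{enumerate}[(a)]
\item every $e\in R\setminus R'$ has a member $i\in B^*$ with $y_i(e)\le y_i(f)$ for all $f\in R'$ containing $i$;
\item every agreement in $R'$ that meets $B^*$ contains $B^*$;
\item for every $D\subseteq R$ of degree at most $\Delta$ that bypasses $B^*$, some $e\in R'$ containing $B^*$ is answered by $D$ at no player outside $B^*$.
\end{enumerate}
Then $(R',\B')$ is a reduction, where $\B'$ is obtained by merging the units in $B^*$.
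\end{lemma}

\begin{proof}
Conditions (R1) and (R2) follow from (b), (a), and the same conditions for $R$. For each $B\in\B'$ we have $|B|\le k$, so Proposition~\ref{prop:complete}(a) gives a set $F_B\subseteq R$ that partitions $N\setminus B$. This set bypasses $B$. Applying (c) to $F_{B^*}$ shows that some $f^*\in R'$ contains $B^*$.

\smallskip
\emph{Claim.} Let $B\in\B'$. Let $D\subseteq R$ have degree at most $\Delta$ and bypass $B$. If $B\neq B^*$, suppose also that $D$ includes an agreement $f\in R'$ containing $B^*$. Then some $e\in R'$ containing $B$ is answered by $D$ at no player outside $B$.

\smallskip
For $B=B^*$ this is (c). For $B\ne B^*$, condition (R4) for $(R,\B)$ gives such an $e$ in $R$. If $e\notin R'$, then by (a) the agreement $f$ answers $e$ at a player of $B^*$. That player is outside $B$, a contradiction. This proves the claim.

If $D\subseteq R'$ bypasses $B\ne B^*$, then $D$ has an agreement that meets $B^*$, and by (b) that agreement contains $B^*$. So the claim gives (R4) for $(R',\B')$.

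For (R3), we apply Lemma~\ref{lem:scarf}. The columns are the pairs $(B,e)$ with $B\in\B'$, $e\in R'$, and $B\subseteq e$. There is a row for each unit, with capacity $L+k$ and an arbitrary order. There is also a row for each player, with capacity $2k$ and her own preferences. The column $(B,e)$ is incident to the row of $B$ and to the rows of the players in $e\setminus B$, which makes at most $k$ rows.

Let $D_0$ be the set of agreements that appear in chosen columns. Its degree is at most $(L+2k)+3k$. Fix $B\in\B'$. The set $D_0\cup F_B\cup\{f^*\}$ has degree at most $\Delta$ and satisfies the hypotheses of the claim. So there is a column $(B,e)$ such that $D_0$ answers $e$ at no player outside $B$. This column cannot be dominated at a player's row, so it is dominated at the row of $B$. Hence $B$ has at least $L$ chosen columns, and we take $L$ of them as its reserves. Each player's row has at most $3k=d$ chosen columns, so (R3) holds.
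\end{proof}

We now prove the proposition. Each of the two steps uses Lemma~\ref{lem:shrink} to contradict minimality.

\medskip\noindent\emph{Step 1: if $f\in R$ and $t_i(f)>3\eta$ for some $i\in f\cap Q$, then $Q\subseteq f$.}
Suppose instead that $j\in Q\setminus f$. Let $h\in R$ be any agreement that contains $i$ but not $j$. By Proposition~\ref{prop:complete}(a) with $S=f\cup h$, some $\varphi\in R$ contains $j$ and is disjoint from $f\cup h$. By the same result, each of the pairs $\{f,\varphi\}$ and $\{h,\varphi\}$ is part of an alternative in $A_R$. Alignment at the first alternative gives $[t_j(\varphi)]>2\eta$. Alignment at the second then gives
\begin{equation}\label{eq:h}
[t_i(h)]>\eta\quad\text{for every }h\in R\text{ that contains }i\text{ but not }j.
\end{equation}

Let $e$ be any of $j$'s worst agreements in $R$, and complete it to $a\in A_R$. Then $[t_j(a)]=0$, so $[t_i(a)]\le\eta$. By \eqref{eq:h}, the agreement of $i$ in $a$ contains $j$, and so it is $e$. Thus $i\in e$, and $y_i(e)<y_i(h)$ for every $h$ as in \eqref{eq:h}.

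Let $B^*$ be the unit of $j$. Since $f$ contains $i$ but not $j$, we have $i\notin B^*$. Obtain $R'$ by deleting all of $j$'s worst agreements. Hypothesis (a) of Lemma~\ref{lem:shrink} holds at $j$, and (b) holds by (R1). For (c), any $D\subseteq R$ that bypasses $B^*$ includes an agreement that contains $i$ but not $j$. It therefore answers every deleted agreement at $i$, so the agreement supplied by (R4) lies in $R'$. We obtain a reduction with fewer agreements, a contradiction.

\medskip\noindent\emph{Step 2: the set $D_Q$ exists.}
Obtain $R'$ from $R$ by deleting every agreement $e$ that has a member $i\in Q$ with $t_i(e)\le3\eta$. The worst agreement of any member of $Q$ is deleted, so $R'\ne R$. Let $B^*$ be the union of the units that meet $Q$. An agreement in $R'$ that meets $B^*$ meets $Q$ by (R1). It then contains $Q$ by Step 1, and hence contains $B^*$. This is hypothesis (b) of Lemma~\ref{lem:shrink}. Hypothesis (a) holds because $t_i(f)>3\eta$ whenever $f\in R'$ and $i\in f\cap Q$.

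Suppose that no suitable $D_Q$ exists. Then for every $D\subseteq R$ of degree at most $\Delta$, some $e\in R'$ meets $Q$ and is answered by $D$ at no player outside $Q$. Such an $e$ contains $B^*$. So $|B^*|\le k$ and hypothesis (c) holds. We again obtain a reduction with fewer agreements, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:cells}}

Put
\[
g=\frac{\eta}{m},\qquad \kappa=\frac g6,\qquad \varepsilon=\frac{\kappa}{m^2H},\qquad \theta=\frac{\eta}{4m},
\]
so that $\beta=\varepsilon\theta/2\le g/2$. We first divide $P$ into small groups, and then refine these into cells.

\medskip\noindent\emph{Step 1: small groups.}
For $s\in P$, let $N_s=\{i\in P:u_i(\pi^s)<1/T\}$. Then $s\in N_s$ and $|N_s|\le m$. We define
\[
\omega^s=(1-\rho_s)\pi^s+\rho_s\pi,\qquad \rho_s\in[8\eta,16\eta],
\]
choosing the numbers $\rho_s$ one at a time. When $s$ is reached, we require that, for each $i\in N_s$, the value $u_i(\omega^s)$ differ by at least $g$ from the least of the values $u_i(\omega^{s'})$ over earlier $s'$ with $i\in N_{s'}$, if there are any. For $i\in N_s$, the value $u_i(\omega^s)$ increases in $\rho_s$ with slope at least $1/2$. Each $i$ therefore excludes an interval of length at most $4g$. The total excluded length is at most $4\eta$, so a choice is possible.

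By induction, the least of the values $u_i(\omega^s)$ over $s$ with $i\in N_s$ lies at least $g$ below all the others. Let it be attained at $s(i)$. It is at most $u_i(\omega^i)=\rho_i\le1/(2T)$, whereas $u_i(\omega^s)\ge1/T$ when $i\notin N_s$. Thus
\begin{equation}\label{eq:isolate}
u_i(\omega^{s(i)})\le\frac1{2T},\qquad u_i(\omega^{s})\ge u_i(\omega^{s(i)})+g\quad\text{for all }s\ne s(i).
\end{equation}
Let $P_s=\{i:s(i)=s\}\subseteq N_s$. For $i\in P_s$, put $b_i=u_i(\pi^s)\in[0,1/2]$. Then $t_i(\pi^s)=0$, $t_i(\pi)=1$, $t_i(\omega^s)=\rho_s$, and $t_i\ge-1$ on $A'$.

\medskip\noindent\emph{Step 2: cells.}
Fix $s$ with $P_s\ne\varnothing$. For each pair $i,j\in P_s$ that is not aligned on $A'$, choose $a\in A'$ with $|[t_i(a)]-[t_j(a)]|>\eta$. Then choose $r$ strictly between $[t_i(a)]$ and $[t_j(a)]$ such that $|t_l(a)-r|\ge\theta$ for all $l\in P_s$. This is possible because the excluded length is at most $2m\theta=\eta/2$. Call $(a,r)$ a \emph{test}. There are at most $m^2$ tests, and $0<r<H$ in each.

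Put two players of $P_s$ in the same cell if, in every test $(a,r)$, their values $t_l(a)$ lie on the same side of $r$. Every pair that is not aligned is separated by its own test, so (a) holds. For a cell $Q\subseteq P_s$, call a test \emph{low} if the values of its members lie below $r$, and \emph{high} otherwise. Define
\[
\xi^Q=\omega^s+\varepsilon\sum_{(a,r)\text{ low}}(a-\pi^s)+\varepsilon\sum_{(a,r)\text{ high}}r\,(\pi-\pi^s).
\]
The weight taken from $\pi^s$ is at most $\varepsilon m^2H=\kappa$. So $\xi^Q$ is a mixture with weight at least $1/2$ on $\pi^s$, weight at least $8\eta$ on $\pi$, and weight $\varepsilon$ on the alternative of each low test. This gives (b). It also shows that $\xi^Q\ge(1-2\kappa)\omega^s$, alternative by alternative.

Let $i\in Q$. Then
\[
t_i(\xi^Q)=\rho_s+\varepsilon\sum_{(a,r)}\min\{t_i(a),r\},
\]
and each minimum lies in $[-1,H]$. Hence $t_i(\xi^Q)\ge8\eta-\kappa\ge7\eta$ and $u_i(\xi^Q)\le u_i(\omega^s)+\kappa\le1/2$. This is (c).

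For (d), suppose first that $Q'$ is another cell of $P_s$. In $t_i(\xi^{Q'})$, each test contributes $\varepsilon t_i(a)$ or $\varepsilon r$, and at least one test contributes the larger of the two. So $t_i(\xi^{Q'})\ge t_i(\xi^Q)+\varepsilon\theta$, and the difference in payoffs is at least $\varepsilon\theta/2=\beta$. If instead $Q'\subseteq P_{s'}$ with $s'\ne s$, then \eqref{eq:isolate} and the nonnegativity of payoffs give
\[
u_i(\xi^{Q'})\ge(1-2\kappa)\bigl(u_i(\omega^s)+g\bigr)\ge u_i(\omega^s)+g-2\kappa\ge u_i(\xi^Q)+g-3\kappa .
\]
Since $g-3\kappa=g/2\ge\beta$, the proof is complete. \qed

\subsection{Proof of Proposition~\ref{prop:cycles}}

Put $K=16/\gamma^2$ and $\lambda=1+\gamma/4$. Note that $\lambda^3\le1+\gamma$ and $\lambda^2\le2$. For $\xi\in\X$, form a cycle in which each alternative $a$ in the support appears $\lceil K\xi(a)\rceil$ times. Since $K\xi(a)\ge16/\gamma$, the frequency of $a$ is within a factor $1+\gamma/16$ of $\xi(a)$, and the cycle has length $\ell\le17/\gamma^2$.

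Let $x$ repeat this cycle forever, starting from any position. Each position has a discounted weight between $\delta^\ell/\ell$ and $\delta^{-\ell}/\ell$, and $\delta^\ell\ge1-\ell(1-\delta)\ge1-\gamma/16$. Payoffs are nonnegative and $(1+\gamma/16)/(1-\gamma/16)\le\lambda$. Therefore
\[
u_i(\xi)/\lambda\le U_i(x)\le\lambda u_i(\xi)\quad\text{for all }i\in N.
\]
The paths obtained from all $\xi\in\X$ and all starting positions form a finite set that contains the tails of its members. Let $x[i]$ minimize $U_i$ on this set. Then $\mu_i/\lambda\le p_i\le\lambda\mu_i$, and $U_i(x)\ge p_i$ throughout the set.

It remains to verify \eqref{eq:deter} for a path $x$ obtained from $\xi$. If $i\in e$ satisfies (i), then $y_i(e)\le\mu_i/(1+\gamma)\le p_i\le U_i(x)$, which suffices. If she satisfies (ii), write $u=u_i(\xi)$. Thickness gives $y_i(e)\le u/\gamma$. Also $p_i\le\lambda u/(1+\gamma)\le u/\lambda^2$. Hence
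\[
U_i(x)-\delta p_i\ge\frac u\lambda-\frac u{\lambda^2}\ge\frac{\gamma u}8\ge(1-\delta)\frac u\gamma\ge(1-\delta)y_i(e).
\]
So $\{x[i]\}_{i\in N}$ is a penal code. \qed

\end{document}
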